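# Sharp convergence conditions for inexact Uzawa algorithms for symmetric variational inequalities of the second kind

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact Uzawa algorithms of Cheng and Han for discretized variational inequalities with a symmetric elliptic form $a$ and a non-differentiable term $\|\mathscr Lv\|_{L^1}$, where $\|\mathscr Lv\|_{L^2}^2\le c_0a(v,v)$. For a fixed preconditioner with $a/2<a_0\le\omega a$ and a step $\rho$, convergence for all data is equivalent to $\rho\|\mathscr Lv\|_{L^2}^2<4a_0(v,v)-2a(v,v)$ for $v\ne0$, provided that $\omega\le(3+\sqrt5)/2$ or $\rho c_0<6$. The constant $(3+\sqrt5)/2$ is optimal. For the non-linear algorithm we find, for every inner accuracy $\delta<1$, the exact range of $\rho c_0$ that guarantees convergence for all problems and all inner solvers of that accuracy. In these ranges the energy error is $o(n^{-1/2})$. It decays geometrically when $\mathscr Lv$ is scalar and its norm is evaluated by quadrature.

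*Keywords:* Inexact Uzawa algorithm; Variational inequality of the second kind; Variable preconditioner; Sharp step size

## 1. Introduction

Frictional contact and viscoplastic flow lead to variational inequalities of the second kind, in which a quadratic energy is supplemented by a non-differentiable functional [9]. Let $\Omega\subset\mathbb R^d$ be a bounded domain and $V$ a closed subspace of $H^1(\Omega)$. Let $a$ be a symmetric, continuous and elliptic bilinear form on $V$, and let $l\in V'$. We consider functionals
$$j(v)=\int_D|\mathscr Lv|,$$
where $D\subset\Omega$ or $D\subset\partial\Omega$ has finite measure $|D|$, and $\mathscr L:V\to L^2(D)^{d_1}$ is linear and continuous. The standard examples are $\mathscr Lv=gv|_{\Gamma_1}$ for friction and $\mathscr Lv=g\nabla v$ for Bingham flow. Write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(D)^{d_1}$, and fix $c_0>0$ with
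$$\|\mathscr Lv\|_0^2\le c_0\,a(v,v).\tag{1.1}$$

Let $V_h\subset V$ be a finite element space. We need (1.1) only on $V_h$, and we assume $\mathscr LV_h\subset L^\infty(D)^{d_1}$, as in both examples. The discrete problem is
$$u_h\in V_h,\qquad a(u_h,v-u_h)+j(v)-j(u_h)\ge l(v-u_h)\quad\forall v\in V_h.\tag{1.2}$$
Put $\Lambda=\{\mu\in L^2(D)^{d_1}:|\mu|\le1\text{ a.e.}\}$. The projection onto $\Lambda$ is $\mathscr P_\Lambda\mu=\mu/\max(1,|\mu|)$. The solution of (1.2) is characterized [7,9] by the existence of $\lambda_h\in\Lambda$ with
$$a(u_h,v)+(\lambda_h,\mathscr Lv)=l(v)\quad\forall v\in V_h,\qquad(\lambda_h,\mathscr Lu_h)=j(u_h).\tag{1.3}$$

Uzawa's method alternates between solving the linear equation in (1.3) and taking a projected step of length $\rho$ in the multiplier. It converges for $\rho c_0<2$ [9]. Cheng and Han [7] replaced the linear solve by one step with a preconditioner $a_0$ satisfying $a\le a_0\le\omega a$. They proved convergence, without a rate, when
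$$\omega<5,\qquad\rho c_0<(5-\omega)/2.\tag{1.4}$$
For a non-linear inner solver of relative accuracy $\delta$, which acts as a preconditioner changing from step to step, they deduced convergence when
$$\delta<2/3,\qquad\rho c_0<(2-3\delta)/(1-\delta).\tag{1.5}$$

For linear saddle point problems, where there is no projection, much more is known; see [2–4,6,13]. In particular, the exact stability range for a preconditioner proportional to $a$ is given in [1]. Non-smooth problems are treated in [5,11,16]. He, You and Yuan [11] restrict the step by the modulus of strong convexity, and Song, Yuan and Yue [16] use preconditioners that dominate the leading block and the Schur complement. Energy arguments of this type give convergence for a fixed $a_0\ge a$ when $\rho c_0<2$, and we do not regard that fact as new. They do not give a criterion for an individual problem, and their energy depends on the preconditioner, which is an obstacle when the preconditioner changes freely.

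We prove the following results.

1. Let $a/2<a_0\le\omega a$ be fixed, and suppose that $\omega\le(3+\sqrt5)/2$ or $\rho c_0<6$. Then the algorithm converges for all loads and initial values if and only if $\rho\|\mathscr Lv\|_0^2<4a_0(v,v)-2a(v,v)$ for $v\ne0$ (Theorem 2.2). This is the stability condition of the iteration without projection. The projection can destroy the equivalence for every $\omega>(3+\sqrt5)/2$ (Example 4.1).

2. The non-linear algorithm of [7] converges for every $\delta<1$, provided that
$$\rho c_0<\begin{cases}2,&0\le\delta\le1/5,\\[1mm] \dfrac{1-\delta}{1+\delta-2\sqrt{\delta(1-\delta)}},&1/5\le\delta<1.\end{cases}\tag{1.6}$$
If (1.6) fails, some solver of accuracy $\delta$ produces a non-convergent sequence for the unloaded Bingham problem, on any mesh with at least two unknowns (Corollary 2.8 and Example 2.10).

3. In both cases the last iterate satisfies an $O(n^{-1/2})$ energy error bound. For the non-linear algorithm its constant is independent of the mesh. For $d_1=1$ with numerical integration the convergence is geometric (Theorem 3.1).

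The main step is to test the projection inequality with the next multiplier and with the multiplier two steps back. Combining monotonicity inequalities at different times is the idea behind the multipliers of Zames and Falb [17], which were brought into optimization in [14]. Our contribution is to find the combinations and energies that reach the exact thresholds.

Section 2 contains the convergence theory, Section 3 treats numerical integration, and Section 4 gives explicit examples.

## 2. Inexact Uzawa algorithms

We equip $V_h$ with the inner product $\langle u,v\rangle=a(u,v)$ and its norm $\|\cdot\|$. Define $f\in V_h$ and $\mathscr L^*$ by $\langle f,v\rangle=l(v)$ and $\langle\mathscr L^*\mu,v\rangle=(\mu,\mathscr Lv)$ for $v\in V_h$. Let $a_0$ be a symmetric bilinear form with
$$\alpha\,a(v,v)\le a_0(v,v)\le\omega\,a(v,v)\quad\forall v\in V_h,\qquad\tfrac12<\alpha\le\omega.\tag{2.1}$$
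The setting of [7] is $\alpha=1$.

**Algorithm 2.1.** Choose $\rho>0$, $u^0\in V_h$ and $\lambda^0\in\Lambda$. For $n\ge0$, define $u^{n+1}\in V_h$ and $\lambda^{n+1}$ by
$$a_0(u^{n+1}-u^n,v)=l(v)-a(u^n,v)-(\lambda^n,\mathscr Lv)\quad\forall v\in V_h,\tag{2.2}$$
$$\lambda^{n+1}=\mathscr P_\Lambda(\lambda^n+\rho\mathscr Lu^{n+1}).\tag{2.3}$$

We measure the data by $R^2=\|u^0\|^2+\|f\|^2+|D|/\rho$. Note that $\|f\|$ is bounded independently of $h$.

**Theorem 2.2.** *Assume* (2.1), *and consider the condition*
$$\rho\|\mathscr Lv\|_0^2<4a_0(v,v)-2a(v,v)\quad\forall v\in V_h\setminus\{0\}.\tag{2.4}$$

(a) *If* (2.4) *fails, then for $l=0$ Algorithm* 2.1 *has an orbit with $u^n=(-1)^nv$ and $v\neq0$.*

(b) *If* (2.4) *holds, and $\omega\le(3+\sqrt5)/2$ or $\rho c_0<6$, then for all $l$, $u^0$ and $\lambda^0$,*
$$\|u^n-u_h\|^2\le\frac{CR^2}{n}\quad(n\ge1),\qquad\lim_{n\to\infty}n\|u^n-u_h\|^2=0.\tag{2.5}$$
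*Here $C$ depends only on $\alpha$, $\omega$, $\rho c_0$ and a number $\kappa\in(0,1)$ such that the left side of* (2.4) *is at most $1-\kappa$ times the right side.*

Such a $\kappa$ exists because $V_h$ is finite-dimensional. Part (b) applies in particular, for every $\omega$, when $\rho c_0<\min\{4\alpha-2,6\}$. This range contains (1.4).

The proof uses two lemmas, which also serve for the non-linear algorithm. Consider any sequence satisfying (2.3) with $\lambda^0\in\Lambda$. For $n\ge0$ put
$$w^n=f-\mathscr L^*\lambda^n,\qquad s_n=w^n-u^n,\qquad F_n=\tfrac12\|w^n\|^2-\tfrac12\|u_h\|^2.$$
Thus $w^n$ is the exact predictor, $s_n$ is the residual, and $F_n$ is the error in the dual energy. For $n\ge1$ put
$$x_n=u^n-u^{n-1},\quad y_n=w^{n-1}-u^n,\quad p_n=\rho^{-1/2}(\lambda^n-\lambda^{n-1}),\quad b_n=w^n-w^{n-1}.$$
Then
$$s_{n-1}=x_n+y_n,\quad s_n=y_n+b_n,\quad b_n=-\sqrt\rho\,\mathscr L^*p_n,\quad\|b_n\|^2\le\rho c_0\|p_n\|_0^2.\tag{2.6}$$
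By (1.3),
$$F_n=\tfrac12\|w^n-u_h\|^2+(\lambda_h-\lambda^n,\mathscr Lu_h)\ge\tfrac12\|w^n-u_h\|^2.\tag{2.7}$$

Let $\nu_n=\sqrt\rho\,\mathscr Lu^n-p_n$. By (2.3), $(\nu_n,\lambda^n-\mu)\ge0$ for all $\mu\in\Lambda$. In particular, for $n\ge1$,
$$(\nu_n,p_n)\ge0,\qquad(\nu_n,p_{n+1})\le0,\qquad(\nu_{n+1},p_n+p_{n+1})\ge0.\tag{2.8}$$
Finally, set
$$N_n=(\nu_n,p_n),\qquad J_n=\|p_n\|_0^2+\langle x_n,b_n\rangle,\qquad\Lambda^*=\{\mu\in\Lambda:f-\mathscr L^*\mu=u_h\}.$$
The set $\Lambda^*$ contains $\lambda_h$.

**Lemma 2.3.** *For $n\ge1$ and $\mu\in\Lambda^*$,*
$$0\le N_n=-\|p_n\|_0^2-\langle u^n,b_n\rangle=F_{n-1}-F_n-\|p_n\|_0^2+\tfrac12(\|s_n\|^2-\|y_n\|^2),\tag{2.9}$$
$$J_{n+1}+\langle u^{n+1},b_n\rangle\le0,\tag{2.10}$$
$$\|p_{n+1}\|_0^2\le\|p_n\|_0^2-2\langle b_n,x_{n+1}\rangle+\rho c_0\|x_{n+1}\|^2,\tag{2.11}$$
$$F_n\le\tfrac12\|s_n\|^2+\rho^{-1/2}(p_n,\mu-\lambda^n).\tag{2.12}$$

**Proof.** For (2.9), use (2.6), $u^n=w^{n-1}-y_n$ and $\langle w^{n-1},b_n\rangle=F_n-F_{n-1}-\frac12\|b_n\|^2$.

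The left side of (2.10) equals $(\nu_n,p_{n+1})-(\nu_{n+1},p_n+p_{n+1})$, which is non-positive by (2.8).

Since $\mathscr P_\Lambda$ is non-expansive, $\|p_{n+1}\|_0\le\|p_n+\sqrt\rho\,\mathscr Lx_{n+1}\|_0$. Squaring gives (2.11).

The inequality $(\nu_n,\lambda^n-\mu)\ge0$ reads $\langle u^n,w^n-u_h\rangle\le\rho^{-1/2}(p_n,\mu-\lambda^n)$. Its left side is
$$F_n+\tfrac12\|w^n-u_h\|^2-\langle s_n,w^n-u_h\rangle\ge F_n-\tfrac12\|s_n\|^2,$$
which proves (2.12). □

Write $a_0(u,v)=\langle Qu,v\rangle$. Then (2.2) says $Qx_{n+1}=s_n$, so (2.1) implies
$$\langle s_n-\alpha x_{n+1},\,s_n-\omega x_{n+1}\rangle\le0\qquad(n\ge0).\tag{2.13}$$
The next lemma uses only this property of the predictor. Put
$$X_n=\|p_n\|_0^2+\|x_n\|^2+\|y_n\|^2,\qquad\Phi_n=F_{n-1}+X_n.$$

**Lemma 2.4.** *Assume* (2.3) *and* (2.13) *with $1/2<\alpha\le\omega$. Suppose there are real numbers $H_n$ and constants $K,\varepsilon>0$ such that*
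$$|H_n|\le K\Phi_n,\qquad H_{n+1}+\varepsilon\|p_n\|_0^2\le H_n\qquad(n\ge1).\tag{2.14}$$
*Then* (2.5) *holds, and*
$$\sum_{n\ge1}\Phi_n\le CR^2,\qquad\sum_{n\ge m}X_n\le C\Phi_m\quad(m\ge1).\tag{2.15}$$
*The constants depend only on $\alpha,\omega,\rho c_0,K,\varepsilon$.*

**Proof.** Completing the square in (2.13) gives
$$\left\|x_{n+1}-\tfrac12(\alpha^{-1}+\omega^{-1})s_n\right\|\le\tfrac12(\alpha^{-1}-\omega^{-1})\|s_n\|.$$
With $\gamma=\max\{\alpha^{-1}-1,\,1-\omega^{-1}\}\in[0,1)$, it follows that
$$\|y_n\|\le\gamma\|s_{n-1}\|,\qquad\|x_n\|\le2\|s_{n-1}\|,\qquad\|s_n\|\le\gamma\|s_{n-1}\|+\|b_n\|.\tag{2.16}$$
Since $\|\lambda^n\|_0^2\le|D|$, the norms of $w^n$, $p_n$ and $b_n$ are at most $CR$. By (2.16) the same holds for $s_n$, $x_n$ and $y_n$. Hence $|H_n|\le K\Phi_n\le CR^2$, and summing (2.14) gives $\sum\|p_n\|_0^2\le CR^2$.

By convexity, (2.16) yields $\|s_n\|^2\le\gamma\|s_{n-1}\|^2+(1-\gamma)^{-1}\|b_n\|^2$. We sum over $n\ge m$ and use $\|s_{m-1}\|^2\le2X_m$ to obtain
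$$\sum_{n\ge m}\left(X_n+\|s_n\|^2\right)\le C\Big(X_m+\sum_{n\ge m}\|p_n\|_0^2\Big).\tag{2.17}$$
For $\mu=\lambda_h$, the last term of (2.12) is at most
$$\frac1{2\rho}\left(\|\lambda^{n-1}-\lambda_h\|_0^2-\|\lambda^n-\lambda_h\|_0^2\right).$$
Summing (2.12) and using (2.17) therefore proves the first part of (2.15).

In particular $H_n\to0$. Hence $\varepsilon\sum_{n\ge m}\|p_n\|_0^2\le H_m\le K\Phi_m$, and (2.17) gives the second part of (2.15).

We finish with the usual argument for summable, nearly monotone sequences (cf. [8]). By (2.9), $F_n\le F_{n-1}+CX_n$. Together with (2.15), this gives $\Phi_n\le C\Phi_m$ for all $n\ge m$. Summing over $n/2\le m\le n$, we find
$$n\Phi_n\le C\sum_{m\ge n/2}\Phi_m.$$
The right side is at most $CR^2$ and tends to zero. Finally, $\|u^n-u_h\|^2\le2\|y_n\|^2+4F_{n-1}\le4\Phi_n$ by (2.7). □

**Proof of Theorem 2.2.** Put $G=2Q-I$ and $S=\rho\mathscr L^*\mathscr L$. Both are self-adjoint, $G\ge(2\alpha-1)I>0$, and (2.4) says $S<2G$. They need not commute.

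(a) Let $\chi(t)=t^2/2$ for $0\le t\le1$ and $\chi(t)=t-1/2$ for $t\ge1$. The function
$$\mathcal E(v)=\tfrac12\langle Gv,v\rangle-\frac2\rho\int_D\chi\left(\tfrac\rho2|\mathscr Lv|\right)$$
is differentiable and coercive on $V_h$, and $\mathcal E(0)=0$. If (2.4) fails at $v_0\ne0$, then for small $t>0$,
$$\mathcal E(tv_0)=\tfrac14t^2\langle(2G-S)v_0,v_0\rangle\le0.$$
So $\mathcal E$ has a minimizer $v\ne0$. It satisfies
$$Gv=\mathscr L^*\mu,\qquad\mu=\mathscr P_\Lambda\left(\tfrac\rho2\mathscr Lv\right).$$
The first identity shows that $(u^n,\lambda^n)=(-1)^n(v,\mu)$ satisfies (2.2) with $l=0$. The second shows that $\rho\mathscr Lv-2\mu$ lies in the normal cone of $\Lambda$ at $\mu$. Hence $\mathscr P_\Lambda(-\mu+\rho\mathscr Lv)=\mu$. Since $\mathscr P_\Lambda$ is odd, (2.3) holds as well.

(b) We verify (2.14). Fix $n\ge1$ and write $\sigma=(x_{n+1}+x_n)/2$ and $\eta=(x_{n+1}-x_n)/2$. Since $s_n=Qx_{n+1}$ and $y_n=(Q-I)x_n$, we have
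$$b_n=\sigma+G\eta.\tag{2.18}$$
For any self-adjoint $M$,
$$4\langle M\sigma,\eta\rangle=\langle Mx_{n+1},x_{n+1}\rangle-\langle Mx_n,x_n\rangle.\tag{2.19}$$

*Case 1: $\omega\le(3+\sqrt5)/2$.* Insert $u^{n+1}=w^n-y_{n+1}$ and $\langle w^n,b_n\rangle=F_n-F_{n-1}+\frac12\|b_n\|^2$ into (2.10). With $E_n=F_{n-1}+J_n$ we obtain
$$\begin{aligned}E_{n+1}-E_n+\|p_n\|_0^2&\le-\left\langle b_n,\tfrac12b_n+x_n-y_{n+1}\right\rangle\\&=-\tfrac12\langle b_n,(4I-G)\sigma-\eta\rangle.\end{aligned}$$
The inequality $S\le2(1-\kappa)G$ bounds the squared norm of $\sqrt\rho\,\mathscr LG^{-1/2}$, and hence of its adjoint, by $2(1-\kappa)$. Thus
$$(1-\kappa)\|p_n\|_0^2\ge\tfrac12\langle b_n,G^{-1}b_n\rangle=\tfrac12\langle b_n,G^{-1}\sigma+\eta\rangle.$$
With $Z=\frac12(4I-G+G^{-1})$, the last two estimates give
$$E_{n+1}-E_n+\kappa\|p_n\|_0^2\le-\langle b_n,Z\sigma\rangle=-\langle Z\sigma,\sigma\rangle-\langle GZ\sigma,\eta\rangle.$$
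The spectrum of $G$ lies in $(0,2+\sqrt5\,]$, so $Z\ge0$. By (2.19), the numbers $H_n=E_n+\frac14\langle GZx_n,x_n\rangle$ satisfy (2.14) with $\varepsilon=\kappa$.

*Case 2: $\rho c_0<6$.* The last two inequalities of (2.8) give
$$N_{n+1}-N_n\le(\nu_{n+1}-\nu_n,\,2p_{n+1}+p_n).$$
Put $\xi=\sqrt\rho\,\mathscr Lx_{n+1}$, so that $\nu_{n+1}-\nu_n=\xi-(p_{n+1}-p_n)$. The right side then equals
$$(\xi,p_{n+1}-p_n)-\tfrac12\|p_{n+1}-p_n\|_0^2-\tfrac32\left(\|p_{n+1}\|_0^2-\|p_n\|_0^2\right)-\langle x_{n+1},b_{n+1}+2b_n\rangle.$$
The first two terms sum to at most $\frac12\|\xi\|_0^2$. Now let $E_n=N_n+\frac32\|p_n\|_0^2+\langle x_n,b_n\rangle$. Using (2.18), we obtain
$$\begin{aligned}E_{n+1}-E_n&\le\tfrac12\langle Sx_{n+1},x_{n+1}\rangle-\langle2x_{n+1}+x_n,b_n\rangle\\&=-\tfrac12\langle(6I-S)\sigma,\sigma\rangle-\tfrac12\langle(2G-S)\eta,\eta\rangle-\langle(3G+I-S)\sigma,\eta\rangle.\end{aligned}$$
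Here $6I-S\ge(6-\rho c_0)I$ and $2G-S\ge2\kappa(2\alpha-1)I$. Since $s_n=Q(\sigma+\eta)$, the first two terms in the last line sum to at most $-\frac\varepsilon2\|s_n\|^2$, for some $\varepsilon>0$ depending only on $\alpha,\omega,\rho c_0,\kappa$.

By (2.9), $F_n-F_{n-1}+\|p_n\|_0^2\le\frac12\|s_n\|^2$. Therefore
$$H_n=E_n+\tfrac14\langle(3G+I-S)x_n,x_n\rangle+\varepsilon F_{n-1}$$
satisfies the second condition in (2.14). It also satisfies the first, because $0\le N_n\le F_{n-1}+\frac12\|s_n\|^2\le C\Phi_n$.

In both cases Lemma 2.4 gives (2.5). □

We turn to non-linear inner solvers, such as a few steps of the preconditioned conjugate gradient method. Let $A$ be the stiffness matrix. As in [3,7], we assume only that the solver $\psi$ satisfies
$$\|\psi(\boldsymbol\phi)-A^{-1}\boldsymbol\phi\|_A\le\delta\|\boldsymbol\phi\|_{A^{-1}}\quad\forall\boldsymbol\phi,\qquad0\le\delta<1.\tag{2.20}$$

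**Algorithm 2.5.** Choose $\rho,\tau>0$, $u^0\in V_h$ and $\lambda^0\in\Lambda$. For $n\ge0$, let $\mathbf u^n$ be the coefficient vector of $u^n$, and let $\mathbf r^n$ be the vector of values of $a(u^n,\cdot)+(\lambda^n,\mathscr L\,\cdot)-l$ on the basis functions. Set
$$\mathbf u^{n+1}=\mathbf u^n-\tau\psi(\mathbf r^n),$$
and define $\lambda^{n+1}$ by (2.3).

Cheng and Han take $\tau=1/(1+\delta)$. Condition (2.20) gives $\|x_{n+1}-\tau s_n\|\le\tau\delta\|s_n\|$, which is exactly (2.13) with
$$\alpha=\frac1{\tau(1+\delta)},\qquad\omega=\frac1{\tau(1-\delta)}.\tag{2.21}$$
Inequality (2.13) also holds for Algorithm 2.1 when $a_0$ changes arbitrarily with $n$ subject to (2.1). We treat both situations together.

Let $\omega_0=\alpha+1/(4\alpha-2)$, and define
$$r(\alpha,\omega)=\begin{cases}4\alpha-2,&\omega\le\omega_0,\\(\alpha+\omega-1-2k)^{-1},&\omega\ge\omega_0,\end{cases}\tag{2.22}$$
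where, in the second case,
$$k=\sqrt{\alpha\omega-(\alpha+\omega)/2}.$$
We have $k^2=(\alpha-\frac12)(\omega-\frac12)-\frac14$, so $\alpha+\omega-1>2k$. At $\omega=\omega_0$ we have $k=\alpha-\frac12$, and the two formulas agree.

**Theorem 2.6.** *Let $1/2<\alpha\le1$, $\omega\ge\alpha$ and $0<\rho c_0<r(\alpha,\omega)$. Then every sequence satisfying* (2.3) *and* (2.13), *with $\lambda^0\in\Lambda$, obeys* (2.5). *The constant depends only on $\alpha$, $\omega$ and $\rho c_0$.*

**Proof.** Condition (2.13) places $s_n$ in the ball whose diameter is the segment from $\alpha x_{n+1}$ to $\omega x_{n+1}$. It therefore persists when $\omega$ is increased, and we may assume $\omega\ge\omega_0$. Write $r=r(\alpha,\omega)$ and
$$v_n=y_n-kx_n,\qquad z_n=s_n-kx_{n+1}.$$
The definitions of $k$ and $r$ give
$$1+2k+r^{-1}=\alpha+\omega,\qquad(1+k)^2+k^2+r^{-1}=2\alpha\omega.$$
Substituting $y_{n+1}=s_n-x_{n+1}$ and expanding, we obtain the identity
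$$\|v_{n+1}\|^2+\|z_n\|^2-r^{-1}\left(\|s_n\|^2-\|y_{n+1}\|^2\right)=2\langle s_n-\alpha x_{n+1},s_n-\omega x_{n+1}\rangle.$$
Hence (2.13) is equivalent to
$$r\left(\|v_{n+1}\|^2+\|z_n\|^2\right)\le\|s_n\|^2-\|y_{n+1}\|^2.\tag{2.23}$$
Also, by (2.6),
$$\|p_n\|_0^2-r^{-1}\|b_n\|^2\ge(1-\rho c_0/r)\|p_n\|_0^2.\tag{2.24}$$

*Case 1: $k\le1$.* Add $k$ times (2.10) to $1-k$ times the inequality $\|p_n\|_0^2+\langle u^n,b_n\rangle\le0$ from (2.9). This gives
$$k(J_{n+1}-J_n)+\|p_n\|_0^2+\langle u^n+kx_n+kx_{n+1},b_n\rangle\le0.$$
Since $u^n+kx_n+kx_{n+1}=w^{n-1}+s_n-v_n-z_n$, the inner product equals
$$F_n-F_{n-1}+\tfrac12\left(\|s_n\|^2-\|y_n\|^2\right)-\langle v_n+z_n,b_n\rangle.$$
We bound $\|s_n\|^2$ from below by (2.23), and use
$$\langle v_n+z_n,b_n\rangle\le\tfrac r2\|v_n\|^2+\tfrac r2\|z_n\|^2+r^{-1}\|b_n\|^2.$$
The terms containing $z_n$ cancel. For
$$H_n=F_{n-1}+kJ_n+\tfrac12\|y_n\|^2+\tfrac r2\|v_n\|^2$$
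we conclude that
$$H_{n+1}-H_n+\|p_n\|_0^2-r^{-1}\|b_n\|^2\le0.$$

*Case 2: $k>1$.* Since $\alpha\le1$ and $\omega\ge\omega_0\ge3/2$,
$$2k^2=\alpha+\omega-2+2(\alpha-1)(\omega-1)\le\alpha+\omega-2.$$
Hence $r^{-1}\ge1+2k(k-1)>1$, that is, $r<1$. Next,
$$\begin{aligned}2k\langle b_n,x_{n+1}\rangle&=\|b_n\|^2+\|s_n\|^2-\|y_n\|^2-2\langle b_n,z_n\rangle\\&\ge\|s_n\|^2-\|y_n\|^2-\tfrac{1-r}r\|b_n\|^2-r\|z_n\|^2.\end{aligned}$$
Add $k$ times (2.11), with $\rho c_0$ replaced by $r$, to $1-r$ times (2.9), and insert this bound. With $E_n=(1-r)F_{n-1}+k\|p_n\|_0^2$ we get
$$\begin{aligned}E_{n+1}-E_n&+(1-r)\left(\|p_n\|_0^2-r^{-1}\|b_n\|^2\right)+\tfrac{1+r}2\left(\|s_n\|^2-\|y_n\|^2\right)\\&\le r\left(\|z_n\|^2+k\|x_{n+1}\|^2\right).\end{aligned}$$
Now $\|z_n\|^2-\|v_{n+1}\|^2=\|s_n\|^2-\|y_{n+1}\|^2-2k\|x_{n+1}\|^2$. So the right side equals
$$\tfrac r2\left(\|z_n\|^2+\|v_{n+1}\|^2\right)+\tfrac r2\left(\|s_n\|^2-\|y_{n+1}\|^2\right),$$
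and by (2.23) this is at most $\frac{1+r}2(\|s_n\|^2-\|y_{n+1}\|^2)$. Thus $H_n=E_n+\frac{1+r}2\|y_n\|^2$ satisfies
$$H_{n+1}-H_n+(1-r)\left(\|p_n\|_0^2-r^{-1}\|b_n\|^2\right)\le0.$$

In both cases $|H_n|\le K\Phi_n$, with $K$ depending only on $\alpha,\omega,\rho c_0$. By (2.24), Lemma 2.4 applies. □

The threshold cannot be improved, and convergence can fail at the threshold itself.

**Theorem 2.7.** *Let $1/2<\alpha\le1$, $\omega\ge\alpha$ and $\rho c_0\ge r(\alpha,\omega)$. Suppose that $c_0$ is an eigenvalue of $\mathscr L^*\mathscr L$ of multiplicity at least two, and let $l=0$. Then each of the following has an orbit on which $\|u^n-u_h\|$ is a positive constant:*

(a) *Algorithm* 2.1 *with a suitable sequence of symmetric preconditioners satisfying* (2.1);

(b) *Algorithm* 2.5 *with a suitable fixed linear map $\psi$ satisfying* (2.20), *where $\tau$ and $\delta$ are determined by* (2.21).

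**Proof.** Here $u_h=0$. Write $c=\rho c_0$ and $r=r(\alpha,\omega)$. If $c\ge4\alpha-2$, apply Theorem 2.2(a) to $a_0=\alpha a$. This preconditioner corresponds to $\psi=(1+\delta)A^{-1}$.

Otherwise $\omega>\omega_0$ and $c<4\alpha-2<4k$. We can then choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $|1-\zeta|^2=c/k$. Identify a two-dimensional subspace $W$ of the eigenspace isometrically with $\mathbb C$. For $t>0$ define
$$u^n=t\zeta^n,\qquad w^n=-\frac{c\,u^n}{1-\bar\zeta},\qquad\lambda^n=-c_0^{-1}\mathscr Lw^n.$$
Then $w^n=-\mathscr L^*\lambda^n$ and $\lambda^{n+1}=\lambda^n+\rho\mathscr Lu^{n+1}$. For small $t$ all $\lambda^n$ lie in $\Lambda$, so (2.3) holds. Moreover,
$$s_n=qx_{n+1},\qquad q=k+\frac1{1-\zeta}.$$
Since $\operatorname{Re}q=k+\frac12$ and $|q|^2=k^2+k+k/c$,
$$|q|^2-(\alpha+\omega)\operatorname{Re}q+\alpha\omega=k\left(\frac1c-\frac1r\right)\le0.$$
So $q$ lies in the closed disc with diameter $[\alpha,\omega]$. Equivalently, $|(\tau q)^{-1}-1|\le\delta$.

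For (b), let $\psi$ be the exact solver followed by the map that multiplies by $(\tau q)^{-1}$ on $W$ and is the identity on $W^\perp$.

For (a), we represent each step by a symmetric operator, in the spirit of [2]. Put $\beta=(\alpha+\omega)/2$. Let $Q_n=\beta I$ on $W^\perp$, and
$$Q_nv=\beta v+(q-\beta)\frac{x_{n+1}}{\overline{x_{n+1}}}\,\bar v\qquad(v\in W).$$
As a real operator on $W$, this is symmetric, with eigenvalues $\beta\pm|q-\beta|\in[\alpha,\omega]$. It satisfies $Q_nx_{n+1}=s_n$, which is (2.2). □

**Corollary 2.8.** *Assume* (2.20) *and let $\tau=1/(1+\delta)$. Under* (1.6), *Algorithm* 2.5 *satisfies* (2.5), *with $C$ depending only on $\delta$ and $\rho c_0$. If* (1.6) *fails, then for every problem as in Theorem* 2.7 *there are a solver satisfying* (2.20) *and initial values for which $u^n$ does not converge.*

**Proof.** In (2.21) we have $\alpha=1$ and $\omega=(1+\delta)/(1-\delta)$. Then $\omega_0=3/2$ corresponds to $\delta=1/5$, and $k^2=\delta/(1-\delta)$. So (2.22) is the right side of (1.6). Apply Theorems 2.6 and 2.7. □

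**Remark 2.9.** Theorems 2.6 and 2.7 cover every $\tau$ with $1\le\tau(1+\delta)<2$. For the undamped choice $\tau=1$ we have $\omega<\omega_0$, and the exact condition is $\rho c_0<2(1-\delta)/(1+\delta)$. At $\rho c_0=1$ this is the bound $\delta<1/3$ familiar from linear problems (cf. [3,6,13]). Sharpness always refers to the class (2.20). A particular solver, such as conjugate gradients, may tolerate longer steps.

**Example 2.10.** For Bingham flow in a pipe, $V=H_0^1(\Omega)$, $a(u,v)=\mu_0\int_\Omega\nabla u\cdot\nabla v$ and $\mathscr Lv=g\nabla v$, with constants $\mu_0,g>0$. Then $\mathscr L^*\mathscr L=c_0I$ with $c_0=g^2/\mu_0$. Hence (1.6) is sharp on every mesh with $\dim V_h\ge2$.

For a fixed preconditioner, let $\alpha$ be the smallest eigenvalue of $Q$, and suppose $1/2<\alpha\le2$. By Theorem 2.2, Algorithm 2.1 converges for all data if and only if $\rho g^2/\mu_0<4\alpha-2$, however large $\omega$ is.

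## 3. Discretization with numerical integration

In computations $j$ is often replaced by a quadrature formula
$$j_h(v)=\sum_{i=1}^Mm_i|(\mathscr Lv)(P_i)|,\qquad m_i>0.$$
This is an integral with respect to a finite discrete measure. Section 2 used no property of the measure on $D$ other than its finiteness. All its results therefore hold with
$$(\lambda,\mu)=\sum_im_i\,\lambda_i\cdot\mu_i,\qquad|D|=\sum_im_i,$$
provided that (1.1) and (2.4) are read in the discrete norm.

As an example, take the friction functional $g\int_{\Gamma_1}|v|$ on a polygon, with linear elements and the trapezoidal rule. Let $\mathscr L$ be the trace, and absorb $g$ into the weights. For a linear function on an edge, the trapezoidal value of $\int v^2$ is at most three times the exact value. If $\int_{\Gamma_1}v^2\le\hat c_0a(v,v)$, we may thus take $c_0=3g\hat c_0$ on every mesh.

When $d_1=1$, the set $\Lambda$ is a cube. An error bound argument of the kind used in [15] then improves the rate.

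**Theorem 3.1.** *Let $d_1=1$ and replace $j$ by $j_h$. Under the hypotheses of Theorem* 2.2(b) *or Theorem* 2.6, *there are a multiplier $\lambda^\infty$ satisfying* (1.3) *and constants $C_1>0$, $\vartheta\in(0,1)$ such that*
$$\|u^n-u_h\|+\|\lambda^n-\lambda^\infty\|_0\le C_1\vartheta^n.$$
*These constants may depend on the mesh.*

**Proof.** Hoffman's theorem [12] states that the distance to the non-empty solution set of a finite system of linear equations and inequalities is at most a constant times the violation of the system. Applied to $\Lambda^*$, and combined with (2.7), it gives
$$\operatorname{dist}(\lambda^n,\Lambda^*)\le C_H\|w^n-u_h\|\le C_H\sqrt{2F_n}.$$
In (2.12), choose for $\mu$ the point of $\Lambda^*$ nearest to $\lambda^n$. Young's inequality then yields
$$F_n\le\|s_n\|^2+2\rho^{-1}C_H^2\|p_n\|_0^2\le C'X_n.$$
Let $T_m=\sum_{n\ge m}\Phi_n$. The proofs of both theorems verified (2.14), so (2.15) holds, and
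$$T_m=F_{m-1}+\sum_{n\ge m}(F_n+X_n)\le C''\Phi_m=C''(T_m-T_{m+1}).$$
Thus $T_m$ decays geometrically, and so do $\|u^n-u_h\|$, $F_n$ and $\|p_n\|_0$. It follows that $\lambda^n$ converges geometrically to some $\lambda^\infty\in\Lambda^*$. Finally, $\mathscr L^*\lambda^\infty=\mathscr L^*\lambda_h$ gives $(\lambda^\infty,\mathscr Lu_h)=j_h(u_h)$, so $\lambda^\infty$ satisfies (1.3). □

## 4. Numerical examples

Table 1 evaluates the two bounds on $\rho c_0$ for the non-linear algorithm with $\tau=1/(1+\delta)$.

**Table 1.** Upper bounds for $\rho c_0$

| $\delta$ | 0.1 | 0.2 | 0.3 | 0.5 | 0.6 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|
| Bound (1.5) of [7] | 1.889 | 1.750 | 1.571 | 1 | 0.500 | none | none |
| Exact bound (1.6) | 2 | 2 | 1.825 | 1 | 0.645 | 0.200 | 0.077 |

For $\delta\ge1/5$ and $k^2=\delta/(1-\delta)$, the difference between the two expressions is
$$\frac1{1-2k+2k^2}-(2-k^2)=\frac{(k-1)^2(2k^2+2k-1)}{1-2k+2k^2}.$$
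For $\delta\le1/5$ it is $\delta/(1-\delta)$. So (1.5) is optimal exactly at $\delta=0$ and $\delta=1/2$.

The last two examples can be computed exactly. In both, $V_h\cong\mathbb R$ consists of the constants on $D=\Omega=(0,1)$, and $a(u,v)=uv$.

**Example 4.1.** We show that $(3+\sqrt5)/2$ cannot be increased in Theorem 2.2(b). Cycles have been used in the same way for the heavy-ball method [10,14].

Let $\mathscr Lv=v$, $c_0=1$ and $a_0=\omega a$ with $\omega>1$. Put $m=3\omega^2-3\omega+1$ and $f=(\omega^2-\omega+1)/m$. Algorithm 2.1 reads
$$\omega(u^{n+1}-u^n)=f-\lambda^n-u^n,\qquad\lambda^{n+1}=\mathscr P_{[-1,1]}(\lambda^n+\rho u^{n+1}).$$
For $\rho\ge m/(\omega-1)$ the pair $(u^n,\lambda^n)$ has the cycle
$$\left(-\frac{2(\omega-1)}m,\,-1\right)\mapsto\left(\frac{2\omega}m,\,1\right)\mapsto(0,\,1)\mapsto\left(-\frac{2(\omega-1)}m,\,-1\right).$$
The predictor equations follow by substitution. The corrector equations hold because $\rho u^1\ge2$, $u^2=0$ and $\rho u^3\le-2$.

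Condition (2.4) reads $\rho<4\omega-2$, and
$$\frac m{\omega-1}<4\omega-2\iff\omega^2-3\omega+1>0\iff\omega>\frac{3+\sqrt5}2.$$
For every such $\omega$ there is therefore a step for which (2.4) holds and the algorithm cycles. For instance, $\omega=3$, $\rho=19/2$ and $f=7/19$ give the periodic values $u^n=-4/19,\ 6/19,\ 0$.

Letting $\omega\downarrow(3+\sqrt5)/2$ shows that the number $6$ in Theorem 2.2(b) cannot be replaced by any number greater than $4+2\sqrt5$. We do not claim that $6$ is optimal, and we give no general criterion when both $\omega>(3+\sqrt5)/2$ and $\rho c_0\ge6$.

**Example 4.2.** The order of the uniform bound in (2.5) is optimal. Fix an integer $N\ge1$, and take $a_0=a$, $\rho=c_0=1$, $\mathscr Lv=(2N)^{-1/2}v$, $l=0$, $u^0=0$ and $\lambda^0=1$. Then $R=1$, we may take $\kappa=1/2$, and $\lambda^n=(1-\frac1{2N})^n$. Hence
$$\|u^{N+1}-u_h\|^2=\frac1{2N}\left(1-\frac1{2N}\right)^{2N}\ge\frac1{8N}.$$

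## References

[1] Z.-Z. Bai, B.N. Parlett, Z.-Q. Wang, On generalized successive overrelaxation methods for augmented linear systems, Numer. Math. 102 (2005) 1–38.

[2] R. Bank, B. Welfert, H. Yserentant, A class of iterative methods for solving saddle point problems, Numer. Math. 56 (1990) 645–666.

[3] J.H. Bramble, J.E. Pasciak, A.T. Vassilev, Analysis of the inexact Uzawa algorithm for saddle point problems, SIAM J. Numer. Anal. 34 (1997) 1072–1092.

[4] L. Chen, Y. Wu, Convergence analysis for a class of iterative methods for solving saddle point systems, arXiv:1710.03409.

[5] X. Chen, On preconditioned Uzawa methods and SOR methods for saddle-point problems, J. Comput. Appl. Math. 100 (1998) 207–224.

[6] X.L. Cheng, On the nonlinear inexact Uzawa algorithm for saddle point problems, SIAM J. Numer. Anal. 37 (2000) 1930–1934.

[7] X.L. Cheng, W. Han, Inexact Uzawa algorithms for variational inequalities of the second kind, Comput. Methods Appl. Mech. Engrg. 192 (2003) 1451–1462.

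[8] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, Cham, 2016, pp. 115–163.

[9] R. Glowinski, Numerical Methods for Nonlinear Variational Problems, Springer-Verlag, New York, 1984.

[10] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[11] B. He, Y. You, X. Yuan, On the convergence of primal-dual hybrid gradient algorithm, SIAM J. Imaging Sci. 7 (2014) 2526–2537.

[12] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[13] Q. Hu, J. Zou, Two new variants of nonlinear inexact Uzawa algorithms for saddle-point problems, Numer. Math. 93 (2002) 333–359.

[14] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016) 57–95.

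[15] Z.-Q. Luo, P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, Ann. Oper. Res. 46 (1993) 157–178.

[16] Y. Song, X. Yuan, H. Yue, An inexact Uzawa algorithmic framework for nonlinear saddle point problems with applications to elliptic optimal control problem, SIAM J. Numer. Anal. 57 (2019) 2656–2684.

[17] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89–108.
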